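# A Short Convergence Proof for Adaptive Consensus-based Reference Generation in Open-Channel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the adaptive consensus protocol of Fabris, Bellinazzi, Furlanetto and Cenedese for balancing water levels in an open-channel network. Their convergence theorem is reproved with its original constants and in its original setting: a connected undirected graph with at least two nodes, and flow capacities bounded away from zero. The proof uses the gaps between the state and the two ends of its range at a fixed instant. Both gaps are nonnegative solutions of the same linear recursion, so each can be bounded below by keeping a single term at every step. Adding the two bounds gives the exponential decay of the disagreement. No matrix product, ergodicity coefficient or auxiliary affine recursion is needed. An example shows that the contraction factor is attained when an odd number of channels are placed in series.

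**Index Terms.** Open-channel networks, discrete-time consensus, Metropolis-Hastings weights.

## I. Introduction

Open-channel networks (OCNs) carry water for drainage and irrigation, and the level in each channel can change only at a limited rate. To equalize the levels under this restriction, Fabris et al. [1] slow down a Metropolis-Hastings (MH) consensus iteration through a state-dependent parameter. Their main theorem states that average consensus is still reached. It also gives a rate: every $\rho$ steps, the max-min disagreement contracts by a factor $r=1-\epsilon^\rho$, where $\rho$ is the graph radius and $\epsilon$ is the infimum of the nonzero weights used.

Several routes to such an estimate are known. The proof in [1] belongs to the theory of products of stochastic matrices [2], [3]. It finds a positive column in a product of $\rho$ update matrices, derives a contraction inequality from that column, and then identifies the limit of the infinite product. Euclidean estimates are also available for doubly-stochastic matrices (see the review in [4]). However, converting them to the max-min disagreement costs a factor depending on the network size, so they do not directly give the stated contraction.

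The shortest earlier arguments known to us work on the states themselves. Angeli and Bliman [5, Lem. 2] grow a family of node sets from a root and propagate affine bounds for the maximum and minimum over each set. Charron-Bost, Függer and Nowak [6, Thm. 10] follow two paths back to a common node. They introduce the local extrema along both paths, obtain an affine recursion for a difference of states, and sum a geometric series. Both results hold in more general settings, and either yields the contraction in [1] once the weights are bounded below.

**Contributions:** We give a self-contained proof of the full theorem of [1], for connected undirected graphs and capacities bounded away from zero. Its only dynamical estimate is that *a sum of nonnegative terms is at least one of its terms*. This is applied to the gap below the ceiling of the range and to the gap above its floor. The two gaps add up to the disagreement, so one addition finishes the argument. The discarded terms never have to be estimated or summed, which removes the auxiliary extrema and affine recursions of [5], [6]. The limit and the two bounds on $r$ then follow in a few lines.

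The contribution is this simplification, and the contraction estimate itself is not new. The saving is substantial relative to [1] and smaller relative to [5], [6]. Both ingredients are classical. Propagating a lower bound from node to node is familiar from the agreement algorithm [7], [8]. Applying a lower bound for nonnegative solutions to both gaps is the standard passage from a Harnack inequality to oscillation decay, as in Moser [9]. No cited result is used in the proofs.

**Paper organization:** Sec. II fixes the notation and the network model. Sec. III recalls the protocol and bounds its weights. Sec. IV states the theorem, whose proof is in the Appendix. Sec. V examines the constants on two examples, and Sec. VI concludes.

## II. Preliminaries

### A. Basic notation

Time is indexed by $\mathbb N=\{0,1,2,\dots\}$, and $\mathbf 1\in\mathbb R^n$ is the all-ones vector. Inequalities between vectors are entrywise. For a trajectory $x(k)\in\mathbb R^n$, set
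$$
x_m(k)=\min_i x_i(k),\qquad x_M(k)=\max_i x_i(k),\qquad \alpha=\frac1n\sum_{i=1}^n x_i(0).
$$
The *range* at time $k$ is the interval $\mathcal I(k)=[x_m(k),x_M(k)]$. Its length is the *max-min disagreement* $W(x(k))=x_M(k)-x_m(k)$.

### B. Graph-based network model

The $n\ge2$ channels are the nodes of a connected undirected simple graph $\mathcal G$, in which two channels are adjacent if they share a junction. Node $i$ has neighborhood $\mathcal N_i$, degree $d_i=|\mathcal N_i|$ and extended neighborhood $\overline{\mathcal N}_i=\mathcal N_i\cup\{i\}$. The minimum and maximum degrees are $d_m\geq1$ and $d_M$.

The diameter is denoted by $\phi$ and the radius by $\rho\ge1$. By definition of the radius, some node, called a *center*, is within distance $\rho$ of every node. As in [1], let
$$
\underline\xi=\frac1{1+d_M},\qquad \overline\xi=1-\frac{d_m}{1+d_M},\qquad \omega=\frac{2d_M}{1+d_M}.
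$$
Since $1\le d_m\le d_M$, we have $0<\underline\xi\le\overline\xi<1$.

### C. Metropolis-Hastings weights

The MH matrix $P=[p_{ij}]$ is given by
$$
p_{ij}=\frac1{1+\max(d_i,d_j)}\quad (j\in\mathcal N_i),\qquad p_{ii}=1-\sum_{j\in\mathcal N_i}p_{ij},
$$
with all other entries zero. Since $p_{ii}\ge1-d_i/(1+d_i)=1/(1+d_i)$,
$$
p_{ij}\ge\underline\xi\qquad\text{for all } j\in\overline{\mathcal N}_i. \tag{1}
$$
Thus $P$ is nonnegative and symmetric with unit row sums, and hence doubly-stochastic.

## III. The consensus dynamics under flow constraints

### A. Setup and reference generation protocol

Let $c(k)>0$ be the smallest upload or download capacity in the network at time $k$, and fix $\eta_L\in(0,1)$. The particular choice of $\eta_L$ made in [1] lies in this interval and plays no further role. The *reference generation protocol* (RGP) is
$$
x(k+1)=Q(k)x(k),\qquad Q(k)=[q_{ij}(k)]=\eta(k)I_n+(1-\eta(k))P, \tag{2}
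$$
where
$$
\eta(k)=\max\left(\eta_L,\;1-\frac{c(k)}{\omega\|x(k)\|_\infty}\right). \tag{3}
$$

**Assumption 1.** The capacities satisfy $\underline c:=\inf_{k}c(k)>0$.

Define
$$
\eta_H=\max\left(\eta_L,\;1-\frac{\underline c}{\omega\|x(0)\|_\infty}\right)\in(0,1). \tag{4}
$$
In (3) and (4), the maximum is understood to be $\eta_L$ when the norm in the denominator vanishes. Assumption 1 is already implicit in [1], where $\eta_H$ is defined through the minimum over time of the positive numbers $c(k)$.

The matrices $Q(k)$ depend on the state. Throughout, we fix one trajectory and treat its matrices as a given sequence. The infimum of their nonzero entries is
$$
\epsilon=\inf\{q_{ij}(k):\ k\in\mathbb N,\ 1\le i\le n,\ j\in\overline{\mathcal N}_i\}.
$$

### B. Bounds on the range and the weights

**Proposition 1.** *Under Asm. 1, the RGP satisfies*
$$
\alpha\in\mathcal I(k+1)\subseteq\mathcal I(k)\qquad\text{for all }k\in\mathbb N, \tag{5}
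$$
$$
(1-\eta_H)\,\underline\xi\le\epsilon\le\underline\xi. \tag{6}
$$

*Proof.* As $\eta(k)\in(0,1)$, the matrix $Q(k)$ is doubly-stochastic. Each new state is therefore a convex combination of the old ones, and the mean is conserved. This gives (5).

It follows that $\|x(k)\|_\infty\le\|x(0)\|_\infty$, so $\eta(k)\le\eta_H$. By (1), $q_{ij}(k)\ge(1-\eta_H)\underline\xi$ for $j\in\overline{\mathcal N}_i$. Finally, the row of a node of maximum degree has $1+d_M$ nonzero entries summing to one, so $\epsilon\le\underline\xi$. ∎

## IV. Convergence of the reference generation protocol

The following is Theorem 1 of [1], with the rate $r$ and the finite-time inequality from its proof written into the statement. The zero-mean condition imposed on $x(0)$ in [1] is not needed.

**Theorem 1.** *Let $\mathcal G$ be connected and undirected with $n\ge2$, and let Asm. 1 hold. For any $x(0)\in\mathbb R^n$, consider the RGP (2)–(3) and set $r=1-\epsilon^\rho$. Then:*

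*(i) For all $k,l\in\mathbb N$,*
$$
W(x(k+\rho))\le r\,W(x(k)),\qquad 0\le W(x(l\rho))\le r^l\,W(x(0)). \tag{7}
$$

*(ii) The rate satisfies $0<\underline r\le r\le\overline r<1$, where*
$$
\underline r=1-\big(\overline\xi+(1-\overline\xi)\eta_H\big)^\rho,\qquad \overline r=1-\big((1-\eta_H)\underline\xi\big)^\rho .
$$

*(iii) Average consensus is reached. More precisely, for every node $i$,*
$$
|x_i(k)-\alpha|\le W(x(k))\le r^{\lfloor k/\rho\rfloor}\,W(x(0))\longrightarrow0\qquad\text{as }k\to\infty .
$$

The proof is given in the Appendix.

## V. Numerical examples

Two exactly computable cases clarify the constants. In both, $\|x(0)\|_\infty\le1$ and $c(k)\equiv\omega$, so that $\eta(k)\equiv\eta_H=\eta_L$.

*Channels in series.* Let $\mathcal G$ be the path on nodes $1,\dots,n$, with $n=2\rho+1$. Every edge has weight $(1-\eta_L)/3$ in $Q(k)$. By (6), this number equals $\epsilon$, and $r=\overline r$. Take $x_i(0)=1$ for $i\le\rho+1$ and $x_i(0)=0$ otherwise.

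All nodes within distance $\rho$ of node $1$ start at $1$, so $x_1(\rho)=1$. The only node within distance $\rho$ of node $n$ that starts at a nonzero value is $\rho+1$. Exactly one walk of length $\rho$ joins these two nodes, so $x_n(\rho)=\epsilon^\rho$. Hence $W(x(\rho))\ge1-\epsilon^\rho$, and (7) gives
$$
W(x(\rho))=\overline r\,W(x(0)).
$$
Subtracting the mean from $x(0)$ does not affect this equality. Thus, for every radius, there is a network on which the factor in (7) is attained.

*Three channels at one junction.* Here $\mathcal G$ is a triangle, $\rho=1$ and $P=\frac13\mathbf 1\mathbf 1^\top$. Therefore $W(x(k+1))=\eta_LW(x(k))$, while $\underline r=\frac23(1-\eta_L)$. For $\eta_L<2/5$, the actual decay factor is smaller than $\underline r$. So $\underline r$ is a lower bound on the guaranteed factor $r$ only, and trajectories may converge faster.

## VI. Conclusions and continuing research

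On a connected undirected graph with capacities bounded away from zero, the convergence theorem of [1] follows from one lower bound for nonnegative solutions, applied to two complementary gaps. All the original constants are retained. The argument treats the reference generator alone, and a natural next question is how the two gaps behave when the local controllers track the reference with errors.

## Appendix

### A. Preliminary lemma

**Lemma 1.** *Let $k,h\in\mathbb N$. Suppose that $y(s)\ge0$ and $y(s+1)=Q(s)y(s)$ for all $s\ge k$. If node $i$ is within distance $h$ of node $v$, then*
$$
y_i(k+h)\ge\epsilon^h\,y_v(k).
$$

*Proof.* For $b\in\overline{\mathcal N}_a$, keeping one term of a nonnegative sum gives
$$
y_a(s+1)\ge q_{ab}(s)\,y_b(s)\ge\epsilon\,y_b(s).
$$
Apply this $h$ times along a shortest path from $v$ to $i$, taking $a=b=i$ for any remaining steps. ∎

### B. Convergence analysis

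*Proof of Theorem 1.* (i) Fix $k$ and a center $v$. For $s\ge k$, the two gaps
$$
x_M(k)\mathbf 1-x(s)\qquad\text{and}\qquad x(s)-x_m(k)\mathbf 1
$$
are nonnegative by (5). Both satisfy the recursion of Lem. 1, because $Q(s)\mathbf 1=\mathbf 1$. Hence, for all nodes $i$ and $j$,
$$
\begin{aligned}
x_M(k)-x_i(k+\rho)&\ge\epsilon^\rho\big(x_M(k)-x_v(k)\big),\\
x_j(k+\rho)-x_m(k)&\ge\epsilon^\rho\big(x_v(k)-x_m(k)\big).
\end{aligned} \tag{8}
$$
Choose $i$ and $j$ attaining the maximum and the minimum of $x(k+\rho)$, and add:
$$
W(x(k))-W(x(k+\rho))\ge\epsilon^\rho\,W(x(k)).
$$
This is the first inequality in (7). The second follows by iteration.

(ii) By (6) and $\underline\xi\le\overline\xi<1$,
$$
0<(1-\eta_H)\underline\xi\le\epsilon\le\overline\xi+(1-\overline\xi)\eta_H<1 .
$$
Apply the decreasing map $t\mapsto1-t^\rho$ to this chain.

(iii) By (5), both $x_i(k)$ and $\alpha$ lie in $\mathcal I(k)$, and $\mathcal I(k)\subseteq\mathcal I(\rho\lfloor k/\rho\rfloor)$. By (7), the last interval has length at most $r^{\lfloor k/\rho\rfloor}W(x(0))$, which tends to zero by (ii). ∎

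**Remark 1.** In (8), the node $v$ only has to be close to the chosen pair $i,j$. Let $h=\lceil\phi/2\rceil\le\rho$, and take $i,j$ extremal at time $k+h$. With $v$ a middle node of a shortest path between them, the same addition gives
$$
W(x(k+h))\le(1-\epsilon^h)\,W(x(k)).
$$
This recovers the refinement that [6, Thm. 10] provides in the present setting.
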